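# SHARP RATES FOR A GRADIENT-FREE METHOD IN NONSMOOTH NONCONVEX OPTIMIZATION WITH MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case expected $\delta$-Goldstein residual of gradient-free multi-gradient descent, run for $K$ iterations with the best constant stepsize and $N$ random directions per iteration. Consider $L$-Lipschitz objectives on $\mathbb R^n$ with initial gap at most $\Delta$, where $\Delta\ge4\delta L$, and let $N\ge C(n+\log K)$. For $n\ge4$, the worst case over all finite numbers of objectives is, up to absolute constants,
$$\min\Big\{L,\ \big(\sqrt n\,L\Delta/(\delta K)\big)^{1/2}+L\sqrt n\,N^{-1/(n-1)}\Big\}.$$
In every fixed dimension $n\ge2$, and for $K\le N$, we also find the exact order of the dependence on the number $m$ of objectives. In particular, for $N=K$, the rate $K^{-1/2}$ stated by Zhao, You and Chen with a constant independent of $m$ holds uniformly in $m$ when $n=2$, but in no dimension $n\ge3$.

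**Keywords.** Nonsmooth nonconvex multiobjective optimization, Gradient-free method, Lower bound, Goldstein stationarity.

## 1. Introduction

Descent methods for multiobjective optimization move along a direction that improves all objectives at once. When the objectives are nonsmooth and only their values are available, this direction is computed from estimated gradients. One bad estimate can block every direction, so the accuracy of such a method may depend on the number of objectives. That number can be large even for few variables, for example when each objective represents a scenario.

For Lipschitz objectives, Gebken and Peitz [9] developed a descent method based on Goldstein subdifferentials. For one objective, Lin, Zheng and Jordan [14] obtained Goldstein stationary points from function values by randomized smoothing [6], and a faster method was given in [13]. Oracle lower bounds for the scalar problem appear in [11, 17]. Kornowski and Shamir [12, Proposition 3] showed that a factor $\sqrt n$ enters the number of gradient steps needed to make the smoothed gradient small. This does not give a lower bound for Goldstein stationarity, which is a weaker goal. For smooth objectives, the bias of stochastic multi-gradient directions was studied in [8, 15], and improved rates for growing batches were proved in [5].

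Zhao, You and Chen [18] combined randomized smoothing with multi-gradient descent, using the same random directions for all objectives. Their Theorem 4.3 states a rate $K^{-1/2}$ whenever the reciprocals of the batch sizes have bounded sum, and its constant does not involve $m$. We ask what the true rate is. Under the assumptions on $\Delta$ and $N$ in the abstract, we prove the following.

- For $n\ge4$, a residual $\epsilon\le cL$ uniformly in $m$ requires $N\ge(c\sqrt nL/\epsilon)^{n-1}$ directions and $K\ge c\sqrt nL\Delta/(\delta\epsilon^2)$ iterations. With a larger constant these numbers suffice. The iteration bound holds for every constant stepsize, already for one objective.
- For fixed $n$, $K\le N$, and large $m$ with $\log m\le N$, the sampling term in the rate is $N^{-1/2}$ times a factor. Its exact order is $1$ for $n=2$, $\sqrt{\log\log m}$ for $n=3$, and $(\log m)^{1/2-1/(n-1)}$ for $n\ge4$.

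Thus [18, Theorem 4.3] is false as stated for every $n\ge3$, although its rate survives for constant batches when $\log m=O(n)$. Our lower bounds concern the method and the variants specified below. They are not oracle lower bounds, since an algorithm that ignores all objectives but one can reach stationarity by [13].

The three dimensional regimes are those of random matching [2, 7]. We borrow the chaining argument of [7], and the heat smoothing and Lipschitz truncation arguments of [3, 4]. The main new step, Lemma 5.1, turns a large empirical process into a problem that has a common descent direction throughout a half-space, while its estimated gradients, with high probability, have none.

Section 2 fixes the notation, and Section 3 bounds the estimation error. Section 4 proves the upper bounds, and Section 5 proves the lower bounds and the main result, Theorem 5.6.

## 2. Preliminaries

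Let $n\ge2$ and $\nu:=n-1$. We study
$$\min_{x\in\mathbb R^n}F(x):=(F_1(x),\dots,F_m(x)).\tag{2.1}$$
Fix $L,\delta>0$ and $\Delta\ge4\delta L$. Let $\mathcal F_m$ be the class of problems with $L$-Lipschitz objectives and $\max_iF_i(0)-\min_i\inf F_i\le\Delta$. Objectives may be repeated. Put $\mathcal F_\infty:=\bigcup_{m\ge1}\mathcal F_m$.

**Definition 2.1.** [9, 18] With $\partial$ the Clarke subdifferential and $\mathbb B_\delta(x)$ the closed ball, set
$$\partial_\delta F(x):=\operatorname{conv}\bigcup_{i=1}^m\bigcup_{z\in\mathbb B_\delta(x)}\partial F_i(z),\qquad r(x):=\min\{\|g\|:g\in\partial_\delta F(x)\}.$$
We call $r(x)$ the residual. The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $r(x)\le\epsilon$.

Replacing $F$ by $F(\delta\,\cdot)/(\delta L)$ divides $r$ by $L$ and $\Delta$ by $\delta L$, and multiplies the stepsize by $L/\delta$. **In all lemmas and proofs we therefore take $L=\delta=1$ and $\Delta\ge4$.**

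The letters $c,C$ denote positive absolute constants, while $c_n,C_n$ may depend on $n$. The symbols $\asymp$ and $\asymp_n$ denote the corresponding two-sided bounds. For $1\le m\le\infty$, define
$$\tau:=\Big(\frac{\sqrt n\,\Delta}{\delta LK}\Big)^{1/2},\quad p:=\min\{1+\log m,\,N\},\quad \kappa:=\begin{cases}1,&n=2,\\ 1+\log p,&n=3,\\ p^{1-2/\nu},&n\ge4.\end{cases}$$

Write $x=(x_1,x')\in\mathbb R\times\mathbb R^\nu$, and let $w=(\zeta,y)$ be uniform on the unit sphere. The density of $y$ is proportional to $(1-\|y\|^2)^{-1/2}=1/|\zeta|$. Hence, for $U$ uniform on the unit ball of $\mathbb R^\nu$ and measurable $\phi\ge0$,
$$\mathbb E[|\zeta|\phi(y)]=\mathbb E|\zeta|\cdot\mathbb E\phi(U).\tag{2.2}$$
Since $\mathbb E\zeta^2=1/n$ and $\mathbb E\zeta^4\le3/n^2$, Hölder's inequality gives $\mathbb E|\zeta|\ge(3n)^{-1/2}$.

We also need Lipschitz truncation on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^\nu$, equipped with its normalized measure.

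**Lemma 2.2.** [1, 3] For $u\in C^1(\mathbb T)$ and $\Lambda>0$, there is a $\Lambda$-Lipschitz function $u_\Lambda$ with $|\{u\ne u_\Lambda\}|\le C_n\Lambda^{-4}\|\nabla u\|_4^4$.

## 3. Randomized Smoothing

Let $f^\delta(x)$ be the average of $f$ over $\mathbb B_\delta(x)$. For independent copies $w_j=(\zeta_j,y_j)$ of $w$ and a given point $x$, put
$$Df(w):=\frac{f(x+\delta w)-f(x-\delta w)}{2\delta},\qquad g(f):=\frac nN\sum_{j=1}^NDf(w_j)w_j,\qquad S:=\frac nN\sum_{j=1}^Nw_jw_j^\top,$$
and let $\xi(f):=g(f)-\mathbb Eg(f)$. If $f$ is affine on $\mathbb B_\delta(x)$ with gradient $a$, then $g(f)=Sa$.

**Lemma 3.1.** [6, 14] If $f$ is $1$-Lipschitz, then $|f^\delta-f|\le1$ and $\nabla f^\delta(x)=\mathbb Eg(f)\in\partial_\delta f(x)$.

Since $n\mathbb E|\zeta|\le\sqrt n$, this formula shows that $\nabla f^\delta$ is $\sqrt n$-Lipschitz.

**Lemma 3.2.** Let $f$ be $1$-Lipschitz, $\|v\|=1$, $s>0$, and $\beta(s):=2e^{-cN\min\{s,s^2\}}$. Then $\mathbb E\|\xi(f)\|^2\le Cn/N$, and
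$$\mathbb P(|\langle\xi(f),v\rangle|>s)\le\beta(s),\quad \mathbb P(\|\xi(f)\|>s)\le5^n\beta(s),\quad \mathbb P(\|S-I\|>s)\le9^n\beta(s).$$

*Proof.* The functions $Df$ and $\langle\cdot,v\rangle$ are odd and $1$-Lipschitz. By concentration on the sphere [16, Theorem 5.1.4], both $\sqrt nDf(w)$ and $\sqrt n\langle w,v\rangle$ are subgaussian with an absolute constant. This gives the second-moment bound. Their product is subexponential, so Bernstein's inequality gives the first tail bound. The other two follow by taking a $1/2$-net and a $1/4$-net of the sphere, with $f=\langle\cdot,v\rangle$ in the last case. □

The method selects its weights after seeing the sample. We therefore need to control all the errors at once.

**Lemma 3.3.** Let $F_1,\dots,F_m$ be $1$-Lipschitz and $Z:=\min\{1,\max_i\|\xi(F_i)\|\}$. At every $x$:

(i) $\mathbb EZ\le C\sqrt{(n+\log m)/N}$;

(ii) $\mathbb EZ\le C\sqrt n\,N^{-1/\nu}$ if $n\ge4$;

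(iii) $\mathbb EZ\le C_n\sqrt{\kappa/N}$.

*Proof.* (i) Integrate $\mathbb P(Z>s)\le\min\{1,m5^n\beta(s)\}$ over $0<s<1$.

(ii) We may assume $N\ge6^\nu$, since otherwise $Z\le1$ suffices. For a bounded function $q$ on the sphere, let
$$\xi[q]:=\frac nN\sum_jq(w_j)w_j-n\mathbb E[q(w)w].$$
If $|q|\le b$, the Cauchy–Schwarz inequality gives
$$\|\xi[q]\|\le b\sqrt n\,(\|S\|^{1/2}+1),\tag{3.1}$$
and $\mathbb E\|S\|\le C$ by Lemma 3.2.

Next, fix a partition of the sphere into at most $P$ cells, where $P\ge n$. Over functions $q$ that are constant on the cells and satisfy $|q|\le b$, we have
$$\mathbb E\sup_q\|\xi[q]\|\le Cb\sqrt{nP/N}.\tag{3.2}$$
Indeed, the supremum is attained at one of at most $2^P$ sign patterns. Each $\langle\xi[q],v\rangle$ is subgaussian with constant $Cb\sqrt{n/N}$, and $v$ may be restricted to a net of size $5^n$.

By comparing volumes in a spherical shell, the sphere has an $s$-net of size at most $2n(1+2/s)^\nu\le(6/s)^\nu$ for $s\le1$. Choose such nets $A_l$ for $s=2^{-l}$, and let $J$ be the largest integer with $(6\cdot2^J)^\nu\le N$. Let $\pi_J(w)$ be a point of $A_J$ nearest to $w$. For $l<J$, let $\pi_l(w)$ be a point of $A_l$ nearest to $\pi_{l+1}(w)$, with ties broken by a fixed order.

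Each $q=DF_i$ is $1$-Lipschitz and bounded by $1$. Write
$$q=q\circ\pi_0+\sum_{l=1}^J(q\circ\pi_l-q\circ\pi_{l-1})+(q-q\circ\pi_J).$$
The term of level $l$ is constant on the fibres of $\pi_l$ and bounded by $2^{1-l}$. The last term is bounded by $2^{-J}$. By (3.1) and (3.2),
$$\mathbb EZ\le C\sqrt n\Big(2^{-J}+N^{-1/2}\sum_{l=0}^J2^{-l}(6\cdot2^l)^{\nu/2}\Big)\le C\sqrt n\,2^{-J},$$
because the sum is geometric with ratio at least $\sqrt2$. Finally, $2^{-J}\le12N^{-1/\nu}$.

(iii) Each coordinate of $\xi(F_i)$ has the form $X(q):=\frac1N\sum_jq(w_j)-\mathbb Eq(w)$, where $q$ is $2n$-Lipschitz. Let $H_t$ be the heat semigroup of the sphere, and take $t=p^{-2/\nu}$. Its mean squared displacement is $2(1-e^{-\nu t})$, so $\|q-H_tq\|_\infty\le C_n\sqrt t$. For the $mn$ functions in question, Hoeffding's maximal inequality and the trivial bound give
$$\mathbb E\max_q|X(q-H_tq)|\le C_n\sqrt{tp/N}\le C_n\sqrt{\kappa/N}.$$

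Let $Y$ run over an orthonormal basis of nonconstant spherical harmonics, with eigenvalues $\lambda_Y$. Then
$$|X(H_tq)|^2\le\|\nabla q\|_2^2\sum_Y\lambda_Y^{-1}e^{-2t\lambda_Y}X(Y)^2,\qquad \mathbb EX(Y)^2=1/N.$$
In degree $l$, the eigenvalue is at least $l^2$ and the multiplicity is at most $C_nl^{\nu-1}$. Therefore
$$\mathbb E\max_q|X(H_tq)|^2\le\frac{C_n}N\sum_{l\ge1}l^{\nu-3}e^{-2tl^2}\le\frac{C_n\kappa}N.$$
Adding the two estimates proves (iii). □

## 4. Convergence Analysis

We recall the method of [18], with a constant batch size.

> **Algorithm 1: Gradient-free multi-gradient descent for (2.1)**
>
> **Input:** $x^0=0$, stepsize $\eta>0$, radius $\delta$, batch size $N$, iteration number $K$.
>
> **for** $k=0,\dots,K-1$ **do**
>
> 1. Draw fresh directions $w_1,\dots,w_N$, and compute $g_i^k=g(F_i)$ at $x^k$ for all $i$.
> 2. Let $d_k$ be the point of least norm in $\operatorname{conv}\{g_1^k,\dots,g_m^k\}$.
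> 3. Set $x^{k+1}=x^k-\eta d_k$.
>
> **Output:** $x^R$, with $R$ uniform on $\{0,\dots,K-1\}$.

The next proof is the descent argument of [18], with a rebalanced Young inequality and with Lemma 3.3 in place of the individual variance bounds. As in [5], we compare residuals rather than directions.

**Theorem 4.1.** Let $F\in\mathcal F_m$ and $\eta\le\delta/(L\sqrt n)$. Then
$$\mathbb E\,r(x^R)\le C\sqrt{\frac{\Delta}{\eta K}}+CLB,$$
where $B$ is any of the three bounds in Lemma 3.3, with $n\ge4$ for the second.

*Proof.* Put $\xi_i^k=g_i^k-\nabla F_i^\delta(x^k)$. Since $\langle g_1^k,d_k\rangle\ge\|d_k\|^2$ and $\eta\sqrt n\le1$,
$$F_1^\delta(x^{k+1})-F_1^\delta(x^k)\le-\frac\eta2\|d_k\|^2+\eta\|\xi_1^k\|\|d_k\|\le-\frac\eta4\|d_k\|^2+\eta\|\xi_1^k\|^2.$$
Summing and using Lemma 3.2 gives
$$\mathbb E\|d_R\|^2\le\frac{4(\Delta+1)}{\eta K}+\frac{Cn}N.$$
By Lemma 3.1 and $r\le1$, we have $r(x^k)\le\|d_k\|+\min\{1,\max_i\|\xi_i^k\|\}$. Apply Lemma 3.3 conditionally on $x^k$. Each of its bounds absorbs the term $\sqrt{n/N}$. □

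## 5. Lower Bounds

We regard functions on $\mathbb R^\nu$ as functions of $x\in\mathbb R^n$ that do not depend on $x_1$. For a $1$-Lipschitz $h:\mathbb R^\nu\to[-2,2]$ and $0<\epsilon\le1/4$, define
$$F_h(x):=\max\{\epsilon x_1,-\Delta/2\}+\tfrac12h(x').\tag{5.1}$$
Any finite collection of these objectives belongs to $\mathcal F_\infty$, since its gap is at most $\Delta/2+2\le\Delta$.

Let $\Omega:=\{x:x_1\ge-\Delta/(4\epsilon)\}$. If $\epsilon\le1/80$ and $x\in\Omega$, every vector in $\partial_\delta F(x)$ has first coordinate $\epsilon$. Hence $r\ge\epsilon$ on $\Omega$, and $-e_1$ is a common descent direction there. The next lemma shows how sampling error hides this direction.

**Lemma 5.1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $0<b,\theta\le1$ and $N\theta^2\ge C_0n$. Let $\mathcal H$ be a finite family of $1$-Lipschitz functions on $\mathbb R^\nu$ such that
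$$|h|\le b/\sqrt n\quad(h\in\mathcal H),\qquad \mathbb E\max_{h\in\mathcal H}|\langle g(h),e_1\rangle|\ge\theta b\quad\text{at every }x.\tag{5.2}$$
For $0<\epsilon\le\theta b/80$, there is a problem with at most $2|\mathcal H|+4\cdot5^\nu$ objectives of the form (5.1) such that, conditionally on any $x^k\in\Omega$:

(i) with probability at least $1-e^{-2c_0N\theta^2}$, the origin is interior to $\operatorname{conv}\{g_i^k\}_i$;

(ii) $\mathbb E\|d_k\|\le2\epsilon e^{-c_0N\theta^2}$.

*Proof.* Let $A$ be a $1/2$-net of the unit sphere of $\mathbb R^\nu$ with $|A|\le5^\nu$, and put $T(t)=\operatorname{dist}(t,8\mathbb Z)-2$. Let $\mathcal H'$ consist of the functions
$$\pm h\quad(h\in\mathcal H),\qquad \pm T(\langle a,\cdot\rangle+s)\quad(a\in A,\ s\in\{0,2\}).$$
The objectives are $F_h$ for $h\in\mathcal H'$.

Fix $x\in\Omega$. For each $a\in A$, one of $\langle a,x'\rangle$ and $\langle a,x'\rangle+2$ has distance at least $1$ from the set $4\mathbb Z$ of kinks of $T$. Thus some $h\in\mathcal H'$ is affine on $\mathbb B_1(x)$ with gradient $(0,a)$, and satisfies $g(h)=S(0,a)$.

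Let $V=\max_{h\in\mathcal H}|\langle g(h),e_1\rangle|$. Replacing $w_j$ by $\tilde w_j$ changes $V$ by at most $b\sqrt n(|\zeta_j|+|\tilde\zeta_j|)/N$. The $j$th Doob martingale difference of $V$ is therefore bounded in absolute value by $b(\sqrt n|\zeta_j|+1)/N$, and is conditionally subgaussian with constant $Cb/N$. Multiplying the conditional moment generating functions yields
$$\mathbb P(V<\theta b/2)\le e^{-cN\theta^2}.$$
Together with Lemma 3.2, this shows that for suitable $c_0,C_0$, with probability at least $1-e^{-2c_0N\theta^2}$,
$$V\ge\theta b/2\qquad\text{and}\qquad\|S-I\|\le\theta/100.$$
On this event, the Cauchy–Schwarz inequality gives $\|g(h)\|\le b\|S\|^{1/2}\le2b$ for $h\in\mathcal H$.

Let $v=(v_1,v')$ be a unit vector. If $\|v'\|\ge\theta/10$, choose $a\in A$ with $\langle a,v'\rangle\ge\frac78\|v'\|$. Then
$$\langle S(0,a),v\rangle\ge\frac{7\theta}{80}-\frac\theta{100}\ge\frac{\theta b}{20}.$$
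Otherwise $|v_1|\ge0.99$, and a function attaining $V$, taken with the appropriate sign, satisfies
$$\langle g(h),v\rangle\ge0.99\,\frac{\theta b}2-2b\,\frac\theta{10}\ge\frac{\theta b}{20}.$$
By separation, $\operatorname{conv}\{g(h):h\in\mathcal H'\}$ contains the ball of radius $\theta b/20$ about the origin. Now $g(F_h)=\epsilon Se_1+\frac12g(h)$ and $\|\epsilon Se_1\|<\theta b/40$, which proves (i).

Since $\mathcal H'$ is symmetric, $\epsilon Se_1$ always lies in the convex hull of the estimates. Hence $\|d_k\|\le\epsilon\|Se_1\|$. Moreover, $\mathbb E\|Se_1\|^2=1+(n-1)/N\le2$, and $d_k=0$ on the event in (i). The Cauchy–Schwarz inequality gives (ii). □

We construct two families that satisfy (5.2). The first has sharp dependence on the dimension, and the second has controlled cardinality.

**Lemma 5.2.** There is a finite family satisfying (5.2) with $\theta=1/8$ and $b=\min\{1,\sqrt n(4N)^{-1/\nu}\}$.

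*Proof.* Put $\rho=b/\sqrt n$, and let $\mathcal C$ be the set of $1$-Lipschitz functions $\mathbb T\to[-\rho,\rho]$. It is translation invariant, so the law of $\sup_{h\in\mathcal C}|\langle g(h),e_1\rangle|$ does not depend on $x$. Take $x=0$.

Call $j$ isolated if $y_j$ has distance at least $\rho$ from the other $2N-1$ points of the list $\pm y_1,\dots,\pm y_N$. Given the other samples, failure of isolation places $y_j$ in one of $2N-1$ balls of radius at most $\rho$. By (2.2),
$$\mathbb E\big[|\zeta_j|\mathbf 1_{\{j\text{ not isolated}\}}\big]\le2N\rho^\nu\,\mathbb E|\zeta|\le\tfrac12\mathbb E|\zeta|.$$

Prescribe $h(\pm y_j)=\pm\frac\rho2\operatorname{sign}\zeta_j$ for isolated $j$, and $h(\pm y_j)=0$ otherwise. These data are $1$-Lipschitz on $\mathbb T$. Extending them and clipping the values gives a member of $\mathcal C$. Consequently,
$$\mathbb E\sup_{h\in\mathcal C}|\langle g(h),e_1\rangle|\ge\frac{n\rho}4\mathbb E|\zeta|\ge\frac b{4\sqrt3}>\frac b7.$$
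The set $\mathcal C$ is compact in the uniform norm. Passing to a finite net of mesh $b/(56n)$ loses at most $b/56$, at every $x$. □

For an integer $Q\ge1$, let $\sigma_Q:=\sum\|l\|^{-2}$, where the sum is over $l\in\mathbb Z^\nu$ with $0<\|l\|_\infty\le Q$. Then $\sigma_Q\asymp1+\log Q$ for $n=3$, and $\sigma_Q\asymp_nQ^{\nu-2}$ for $n\ge4$.

**Lemma 5.3.** Let $n\ge3$ and $Q^\nu\le N$. There is a family of at most $5^{(4Q)^\nu}$ functions satisfying (5.2) with $b=1$ and $\theta=c_n\sqrt{\sigma_Q/N}\le1$.

*Proof.* We adapt the truncation argument of [3, 4]. Consider the real trigonometric polynomials on $\mathbb T$ with mean zero and frequencies $\|l\|_\infty<2Q$. Let $\mathcal B$ be their unit ball in the Lipschitz norm. We claim that
$$\mathbb E\sup_{h\in\mathcal B}|\langle g(h),e_1\rangle|\ge c_n\sqrt{\sigma_Q/N}.\tag{5.3}$$
This suffices. Indeed, $\mathcal B$ has a $1/2$-net in its own norm of size at most $5^{(4Q)^\nu}$, on which every linear functional attains at least half its supremum. Members of $\mathcal B$ are bounded by $\pi\sqrt\nu$, so dividing the net by $\pi n$ gives the required family.

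By translation invariance, it is enough to prove (5.3) at $x=0$. Let $\Phi$ be the product Fejér kernel, a probability density with Fourier coefficients $\hat\Phi(l)=\prod_a(1-|l_a|/(2Q))_+$. Define
$$G(z)=\sum_{l\ne0}\frac{\hat\Phi(l)}{\|l\|^2}\cos\langle l,z\rangle,\qquad u_j(z)=\frac{\zeta_j}2\big(G(z-y_j)-G(z+y_j)\big),\qquad u=\frac1{\sqrt N}\sum_ju_j.$$
The negative Laplacian of $G$ is $\Phi-1$. Integration by parts therefore gives, for every Lipschitz $f$ on $\mathbb T$,
$$\int\langle\nabla u,\nabla f\rangle=\frac{\sqrt N}n\langle g(\Phi*f),e_1\rangle.\tag{5.4}$$

The $u_j$ are independent and centered. By Parseval's identity,
$$\mathbb E\|\nabla u\|_2^2=\sum_{l\ne0}\frac{\hat\Phi(l)^2}{\|l\|^2}\,\mathbb E[\zeta^2\sin^2\langle l,y\rangle]\ge c_n\sigma_Q.\tag{5.5}$$
Here $\hat\Phi(l)\ge2^{-\nu}$ for $\|l\|_\infty\le Q$. The expectations in the sum are positive and tend to $1/(2n)$ by the Riemann–Lebesgue lemma, so they are bounded below.

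We also have $\|\nabla G\|_2^2\le C_n\sigma_Q$ and $\|\nabla G\|_\infty^2\le(4Q)^\nu\|\nabla G\|_2^2$. By (2.2) and $\zeta^2\le|\zeta|$, it follows that $\mathbb E\|\nabla u_1(z)\|^2\le C_n\sigma_Q$ for every $z$. Expanding the fourth moment gives
$$\mathbb E\|\nabla u\|_4^4\le3\int\big(\mathbb E\|\nabla u_1(z)\|^2\big)^2dz+\frac{\|\nabla G\|_4^4}N\le C_n\sigma_Q^2.\tag{5.6}$$

Take $u_\Lambda$ from Lemma 2.2, and let $E=\{u\ne u_\Lambda\}$. The two gradients agree almost everywhere off $E$. By Hölder's inequality,
$$\begin{aligned}\int\langle\nabla u,\nabla u_\Lambda\rangle&\ge\|\nabla u\|_2^2-\|\nabla u\|_4^2|E|^{1/2}-\Lambda\|\nabla u\|_4|E|^{3/4}\\&\ge\|\nabla u\|_2^2-C_n\Lambda^{-2}\|\nabla u\|_4^4.\end{aligned}$$
Choose $\Lambda^2$ to be a sufficiently large multiple of $\sigma_Q$, depending only on $n$. By (5.5) and (5.6), the last expression has expectation at least $c_n\sigma_Q$. Up to an additive constant, $\Phi*u_\Lambda/\Lambda$ belongs to $\mathcal B$. Thus (5.4) proves (5.3). □

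The first family stops the method entirely.

**Theorem 5.4.** Let $N\ge Cn$. There is $F\in\mathcal F_\infty$ with
$$r(0)\ge\frac L{640}\min\{1,\sqrt n\,(4N)^{-1/(n-1)}\}$$
such that $x^0=\dots=x^K$ with probability at least $1-Ke^{-cN}$. This remains true for arbitrary adaptive stepsizes, and with $d_k$ replaced by any vector satisfying $\langle g_i^k,d_k\rangle\ge0$ for all $i$.

*Proof.* Apply Lemma 5.1(i) to the family of Lemma 5.2, with $\epsilon=b/640$. When the origin is interior to the convex hull of the estimates, the stated inequalities force $d_k=0$. A union bound over the $K$ iterations completes the proof. □

Next we show that the stepsize restriction in Theorem 4.1 is sharp within a factor $17$. As in the deterministic lower bounds of [10], the method is shown nearly the same misleading gradient at every iterate. Here the construction must also survive smoothing and sampling.

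**Theorem 5.5.** Let $N\ge C\log(2K)$. For every $\eta>0$, there is $F\in\mathcal F_1$ such that, with probability at least $1/2$,
$$\min_{k\le K}r(x^k)\ge\frac L{17}\min\{1,\tau\}.$$
If $\eta\ge17\delta/(L\sqrt n)$, the right-hand side can be replaced by $L/17$.

*Proof.* First let $\eta<17/\sqrt n$. Put $\epsilon=\min\{1,\tau/9\}$ and $F(x)=\max\{\epsilon x_1,-\Delta\}$. While $x_1^k\ge-\Delta/(2\epsilon)$, the residual equals $\epsilon$, and the first coordinate decreases by $\eta\epsilon S_{11}\ge0$, which has mean $\eta\epsilon$. By Markov's inequality, the probability of leaving this region within $K$ steps is at most $2K\eta\epsilon^2/\Delta\le34/81<1/2$.

Now let $\eta\ge17/\sqrt n$. Put $\alpha=1/17$ and $\omega=1/(\alpha\eta)\le\sqrt n$. Averaging over a unit ball multiplies $\sin\omega x_2$ and $\cos\omega x_2$ by a number
$$\mu\ge1-\frac{\omega^2}{2(n+2)}\ge\frac12.$$
Define $\psi$ by $\psi(0)=0$ and
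$$\psi'(t)=\alpha+\frac\alpha\mu\big(\sin\omega t-(2\pi+1)\cos\omega t\big).$$
Then $|\psi'|\le16\alpha$, so $f(x)=\alpha x_1+\psi(x_2)$ is $1$-Lipschitz. Let $F=\max\{f,-\Delta\}$. If $f(x)\ge0$, then $F=f$ on $\mathbb B_2(x)$, and hence $r(x)\ge\alpha$.

Let $a_k,b_k$ be the first two coordinates of the estimation error at step $k$. By Lemma 3.2, with probability at least $1-4Ke^{-cN}\ge1/2$, we have $|a_k|,|b_k|\le\alpha/20$ for all $k<K$. On this event we prove by induction that, with $\varphi_k=\omega x_2^k-2\pi k$,
$$|\varphi_k|\le0.1,\qquad x_1^k\ge-1.05\,\alpha\eta k,\qquad f(x^k)\ge0.$$

These inequalities hold for $k=0$. Suppose that they hold for $k$. Then $x_1^{k+1}=x_1^k-\eta(\alpha+a_k)$, which gives the second inequality. Since $\omega\eta\alpha=1$,
$$\varphi_{k+1}=\varphi_k-\sin\varphi_k-(2\pi+1)(1-\cos\varphi_k)-b_k/\alpha.$$
Thus $|\varphi_{k+1}|\le\frac1{6000}+\frac{2\pi+1}{200}+\frac1{20}<0.1$. Finally, $\psi(2\pi(k+1)/\omega)=2\pi(k+1)\alpha^2\eta$, so
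$$f(x^{k+1})\ge\alpha^2\eta\big((2\pi-1.05)(k+1)-1.6\big)>0.$$
This completes the induction. □

We can now determine the worst-case error under the best stepsize,
$$\mathcal E_m:=\inf_{\eta>0}\ \sup_{F\in\mathcal F_m}\mathbb E\,r(x^R),\qquad1\le m\le\infty.$$

**Theorem 5.6.** Suppose that $\Delta\ge4\delta L$ and $N\ge C(n+\log K)$.

(i) If $n\ge4$, then, with absolute constants,
$$\mathcal E_\infty\asymp L\min\big\{1,\ \tau+\sqrt n\,N^{-1/(n-1)}\big\}.$$

(ii) For every $n\ge2$ there is $\gamma_n>0$ such that, if $1\le m\le\infty$ and $K\le e^{\gamma_n\kappa}N\Delta/(\delta L)$, then
$$\mathcal E_m\asymp_nL\min\big\{1,\ \tau+\sqrt{\kappa/N}\big\}.$$

*Proof.* The upper bounds follow from $r\le1$ and Theorem 4.1 with $\eta=1/\sqrt n$. Repeating an objective changes neither the iterates nor the residual, so Theorem 5.5 gives
$$\mathcal E_m\ge\min\{1,\tau\}/34\quad\text{for all }m.\tag{5.7}$$
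Together with Theorem 5.4, this proves (i).

For (ii), first let $n\ge3$ and $p\ge p_n$, where $p_n$ is sufficiently large. Apply Lemma 5.3 with $Q=\lfloor p^{1/\nu}/8\rfloor$. Then $Q^\nu\le N$ and $N\theta^2\asymp_n\sigma_Q\asymp_n\kappa$, so $N\theta^2\ge C_0n$. The number of objectives supplied by Lemma 5.1 is at most
$$2\cdot5^{p/4}+4\cdot5^\nu\le e^{p-1}\le m.$$
Choose $\gamma_n$ so that $c_0N\theta^2\ge2\gamma_n\kappa$. Set $\epsilon=a\sqrt{\kappa/N}$, where $a>0$ depends only on $n$ and is small enough that $\epsilon\le\theta/80$.

If $\eta\ge17/\sqrt n$, Theorem 5.5 gives an expected residual of at least $1/34$. Otherwise, use the problem from Lemma 5.1. To leave $\Omega$, the iterates must travel a distance of at least $\Delta/(4\epsilon)$. By Lemma 5.1(ii) and Markov's inequality, applied to the path stopped on leaving $\Omega$, this happens within $K$ steps with probability at most
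$$\frac{8K\eta\epsilon^2}\Delta e^{-2\gamma_n\kappa}\le136\,a^2\kappa e^{-\gamma_n\kappa}\le\frac12,$$
after decreasing $a$ if necessary. Hence $\mathcal E_m\ge\epsilon/2$. With (5.7), this is the required bound.

In the remaining cases, $n=2$ or $p<p_n$, we have $\kappa\le C_n$. Taking $\gamma_2=1$, the assumption on $K$ gives $\sqrt{\kappa/N}\le C_n\tau$, and (5.7) suffices. □

**Corollary 5.7.** Fix $n,L,\delta$ and $\Delta\ge4\delta L$, and let $N=K\to\infty$. Then $\mathcal E_\infty$ has exact order
$$K^{-1/2}\quad(n=2),\qquad\sqrt{(\log K)/K}\quad(n=3),\qquad K^{-1/(n-1)}\quad(n\ge4).$$
For every $n\ge3$ and $\eta>0$, there is a finite $m$ such that, for all large $K$, some problem in $\mathcal F_m$ violates the inequality of [18, Theorem 4.3].

*Proof.* The rates follow from Theorem 5.6(ii) with $p=N$. For the last assertion, use batch sizes $N_k=K$ for $k<K$ and $N_k=2^{k+1}$ afterwards, so that $\sum_k1/N_k\le2$. The cited inequality then asserts $\mathbb E\,r(x^R)\le A/\sqrt K$, with $A$ independent of $m$ and $K$. For large $K$, Theorem 5.6(ii) gives a problem with $\mathbb E\,r(x^R)\ge c_n\sqrt{\kappa/K}$ and $p=1+\log m$. Choose $m$ so that $c_n\sqrt\kappa>A$. □

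The gap in [18] occurs at the end of the proof of its Theorem 4.2. There, $\mathbb E\sum_i\lambda_i^k\|g_i^k-\nabla F_i^\delta(x^k)\|^2$ is bounded by the variance bound for one estimate, although the weights $\lambda_i^k$ depend on the same sample.

Finally, exponential cost persists for other batch schedules and other prescribed designs, such as orthogonal frames, and for other linear estimators, such as least squares. We do not claim that the exponent in this more general statement is sharp.

**Proposition 5.8.** Let $0<\epsilon\le L/4$. Let $W_0,\dots,W_{K-1}$ be random finite subsets of $\mathbb B_\delta(0)$ whose joint law does not depend on $F$, with $|W_k|\le P_k$ and
$$\sum_kP_k^2\le\frac12\Big(\frac L{4\epsilon}\Big)^{n-1}.$$
Modify Algorithm 1 so that $g_i^k$ is the image of $(F_i(x^k+z))_{z\in W_k}$ under a linear map that does not depend on $i$. Then there is $F\in\mathcal F_\infty$ with $r(0)\ge\epsilon$ such that, for any stepsizes, $x^0=\dots=x^K$ with probability at least $1/2$.

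*Proof.* The density of $y$ is radially increasing, so $\mathbb P(\|y\|\le s)\le s^\nu$ for $s\le1$. Choose the first coordinate axis uniformly at random. A fixed pair $z\ne\tilde z$ then violates
$$\|z'-\tilde z'\|>4\epsilon\|z-\tilde z\|\tag{5.8}$$
with probability at most $(4\epsilon)^\nu$. By a union bound and Fubini's theorem, we can fix the axis so that, with probability at least $3/4$, (5.8) holds for all distinct pairs within each $W_k$.

Let $\mathcal C$ be the set of $1$-Lipschitz functions $\mathbb R^\nu\to[-1,1]$. Let $h_1,h_2,\dots$ be dense in $\mathcal C$ for uniform convergence on the unit ball. On the event above, the data $z'\mapsto-2\epsilon z_1$, $z\in W_k$, are $\frac12$-Lipschitz and bounded by $\frac12$. All sufficiently close data therefore extend to members of $\mathcal C$. Hence these data lie in the convex hull of the restrictions of finitely many $h_i$.

It follows that, for some fixed $m$, with probability at least $1/2$ the functions $h_1,\dots,h_m$ suffice for every $k<K$. Take the objectives $F_{h_1},\dots,F_{h_m}$ from (5.1), for which $r(0)\ge\epsilon$. For each $k$, a convex combination of them vanishes on $W_k$. By linearity and induction, $d_k=0$ for all $k<K$. □

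## 6. Conclusion

For batches of size at least $C(n+\log K)$ and $\Delta\ge4\delta L$, we determined the worst-case residual of gradient-free multi-gradient descent with its best constant stepsize. The bound is sharp up to absolute constants when $n\ge4$ and the number of objectives is unrestricted. In fixed dimension, it is also sharp in the number of objectives over the range of $K$ in Theorem 5.6(ii). We have not determined the joint dependence on $n$ and a finite $m$, or the rate for finite $m$ beyond that range of $K$.
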